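\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Loss of Scale in $L_p$-norm Sauer--Shelah Lemmas:\\ A Doubly Logarithmic Lower Bound\\ and Its Optimality for Translation Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The risk bounds of Musayeva, Lauer and Guermeur for margin classifiers with $C$ categories rest on an $L_p$-norm Sauer--Shelah lemma, used with $p=\lceil\log_2C\rceil$. It controls the metric entropy at scale $\epsilon$ by the fat-shattering dimension at a scale of order $\epsilon/p$. We study how far this loss of scale can be reduced. We prove that a lemma valid for all classes must lose a factor of order at least $\ln\ln p$, and its multi-category version a factor of order at least $\ln\ln\ln C$.

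Our examples are translation classes, that is, orbits of one function under an abelian group of permutations of a finite domain. For these classes we prove matching upper bounds. On $n$ points, with the range and $\epsilon$ fixed, a loss $r\geqslant12$ and dimension at most $d$, the worst ratio of the entropy to the dimension times $\ln n$ is of order $\min(p,d)^{\exp(-\Theta(r))}$. We also find the growth conditions under which these classes need no loss. Dimensions at most $K\varphi(\gamma)$ at all scales $\gamma$ imply a sup-norm entropy $O(K\ln n)$ at every fixed scale if and only if $\int_0^1\ln\ln\varphi(\gamma)\,d\gamma<\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A guaranteed risk for a margin classifier is usually derived by passing from one capacity measure to another. The last passage is a generalized Sauer--Shelah lemma, which bounds a metric entropy at scale $\epsilon$ by a fat-shattering dimension at a smaller scale $\epsilon/r$. We call $r$ the \emph{loss of scale}. With two categories, $r$ is a constant and attracts little attention. With $C$ categories, the decomposition lemma of Guermeur \cite{Gue17} leads one to work in $L_p$-norm with $p\approx\log_2C$. Musayeva, Lauer and Guermeur \cite{MLG} proved the lemma that this requires, with a loss of order $p$. When the dimensions grow like $\gamma^{-d_{\G}}$ with $d_{\G}<2$, this loss accounts for a factor $(\ln C)^{d_{\G}/2}$ in their bound on the Rademacher complexity.

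The following is known about the loss. For a class of dimension $d$ on $n$ points, a constant loss gives a sup-norm entropy of order $d\ln^2n$ \cite{ABCH} and an $L_2$-norm entropy of order $d$ \cite{MV}. Rudelson and Vershynin \cite{RV} obtained $d(\ln n)^{1+O(1/r)}$ in sup-norm with a loss $r$, and conjectured that the excess in the exponent can be removed. For $n=2^p$, where the $L_p$-norm and the sup-norm agree up to a factor $2$, their result shows that a loss of order $\ln p$ suffices. Aiyer et al.\ \cite{AMMSW} reached $O(\ln n)$ with a constant loss, but with a constant that may depend on $d$ nonlinearly. The lower bounds that come from partial concept classes \cite{AHHM,AHMW} concern functions with three values, so they say nothing once $r$ exceeds a small constant.

In this paper, we construct classes for which a loss $r$ leaves an excess factor $p^{\exp(-O(r))}$. It follows that neither bound in the lemma of \cite{MLG} holds with a loss $o(\ln\ln p)$. We then show that this doubly exponential behavior is exact for translation classes, the family to which our examples belong. For them, the exponent $O(1/r)$ of \cite{RV} improves to $\exp(-\Omega(r))$, and the entropy is controlled by a weighted geometric mean of the dimensions at different scales. Combining the two results, we characterize the growth conditions under which translation classes obey the classical Sauer--Shelah bound. The criterion has the form of Levinson's log-log condition in complex analysis \cite{Lev}. It holds for the polynomial growth assumed in \cite{MLG}, and for the growth $\exp\exp(\gamma^{-\alpha})$ exactly when $\alpha<1$.

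Our lower bounds limit every lemma stated for arbitrary classes. Our upper bounds are proved for translation classes only, and they involve the size of the domain. For arbitrary classes on $2^p$ points, we therefore place the optimal loss between $\ln\ln p$ and $\ln p$ without determining it.

Several ingredients come from earlier work. Two features of the construction were suggested by the counterexample to the duality of metric entropy \cite{OAI}: a code is read through many small linear views, and the complexity of the levels is multiplied at each step. No result of \cite{OAI} is used. We also use the tournaments of Erd\H{o}s \cite{Erd}, the halving argument of \cite{AHHM}, and the minimax theorem in the manner of \cite{MY}. The upper bound is an almost-periodicity statement, in the spirit of those known for sets of bounded VC dimension in groups \cite{AFZ,Sis}.

Section~\ref{sec:framework} sets out the framework. Section~\ref{sec:entropy} gives the lower and upper bounds, whose proofs are in Appendices~\ref{app:lower} and~\ref{app:upper}. Section~\ref{sec:growth} derives the growth criterion, and Section~\ref{sec:conclusions} concludes. Auxiliary lemmas are gathered in Appendix~\ref{app:technical}.

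\paragraph{Notation} We write $[n]=\{1,\dots,n\}$. The field with $q$ elements is $\mathbb{F}_q$, and $[G:H]$ is the index of a subgroup $H$ of $G$. The letters $c_1,c_2$ denote absolute constants.

\section{Theoretical Framework}\label{sec:framework}

Let $\F$ be a class of real-valued functions on a set $\T$. For $\mathbf{t}_n\in\T^n$ and $p\in[1,\infty)$, let
\[
d_{p,\mathbf{t}_n}(f,f')=\Big(\frac1n\sum_{i=1}^n|f(t_i)-f'(t_i)|^p\Big)^{1/p},
\]
with a maximum in place of the mean when $p=\infty$.

\begin{definition}[Covering numbers]
$\N_p(\epsilon,\F,n)$ is the supremum over $\mathbf{t}_n\in\T^n$ of the least number of open $d_{p,\mathbf{t}_n}$-balls of radius $\epsilon$, centered in $\F$, that cover $\F$. Its logarithm is the metric entropy.
\end{definition}

A set is $\epsilon$-separated if its elements are at mutual distances at least $\epsilon$. The covering number is at least the size of any $2\epsilon$-separated subset of $\F$, and at most the largest size of an $\epsilon$-separated one. It is nondecreasing in $p$.

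\begin{definition}[Fat-shattering dimension]
A set $S\subseteq\T$ is $\gamma$-shattered by $\F$ if there is $v:S\to\mathbb{R}$ such that, for each $\sigma\in\{-1,1\}^S$, some $f\in\F$ satisfies $\sigma(t)(f(t)-v(t))\geqslant\gamma$ on $S$. The largest size of such a set is $\gamma\text{-dim}(\F)$, also written $d(\gamma)$.
\end{definition}

The result under study is the following. We do not use it in the proofs.

\begin{theorem}[Theorem~2 in \cite{MLG}]\label{thm:source}
Let $\F$ take its values in $[-M,M]$, with $M\geqslant1$. Let $p\geqslant3$ be an integer and $\epsilon\in(0,M]$.

(a) If $n\geqslant d\big(\frac{\epsilon}{15p}\big)$, then
$\displaystyle \ln\N_p(\epsilon,\F,n)\leqslant 2d\Big(\frac{\epsilon}{15p}\Big)\ln\frac{15epnM}{d\big(\frac{\epsilon}{15p}\big)\epsilon}$.

(b) If $n\geqslant d\big(\frac{\epsilon}{37p}\big)$, then
$\displaystyle \ln\N_p(\epsilon,\F,n)\leqslant 10p\,d\Big(\frac{\epsilon}{36p}\Big)\ln\frac{7p^{1/7}M}{\epsilon}$.
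\end{theorem}

It is applied in \cite{MLG} to the following classes.

\begin{definition}[Truncated margin functions]
Let $\G=\prod_{l=1}^C\G_l$ be a class of functions from $\mathcal{X}$ into $[-M,M]^C$, and let $\gamma\in(0,1]$. The class $\F_{\G,\gamma}$ consists of the functions
\[
(x,l)\mapsto\max\Big(0,\min\Big(\gamma,\tfrac12\big(g_l(x)-\max_{l'\neq l}g_{l'}(x)\big)\Big)\Big),\qquad g\in\G,
\]
defined on $\mathcal{X}\times[C]$.
\end{definition}

For $p=\lceil\log_2C\rceil$ and fixed $M/\epsilon$, Corollary~1 in \cite{MLG} bounds $\ln\N_p(\epsilon,\F_{\G,\gamma},m)$ by $O(C\ln C\ln\ln C)$ times the largest dimension of the classes $\G_l$, with a loss of order $\ln C$.

Our examples have the following symmetry.

\begin{definition}[Translation class]
Let a finite abelian group $G$ act on a finite set $\T$, the action being written $t+w$. The translation class generated by $f:\T\to\mathbb{R}$ is $\{f_w:w\in G\}$, where $f_w(t)=f(t+w)$.
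\end{definition}

The action need not be transitive, so the class can have exponentially many elements in $|\T|$. Finally, we replace the polynomial growth hypothesis of \cite{MLG} by a general one.

\begin{hypothesis}\label{hyp}
For a nonincreasing function $\varphi:(0,1]\to[3,\infty)$ and a number $K\geqslant1$, the class $\F$ takes its values in $[-1,1]$ and satisfies $\gamma\text{-dim}(\F)\leqslant K\varphi(\gamma)$ for all $\gamma\in(0,1]$.
\end{hypothesis}

\section{$L_p$-norm Metric Entropy and Loss of Scale}\label{sec:entropy}

All our lower bounds come from one construction, given in Appendix~\ref{app:lower}. Its functions have $k+1$ levels, and its entropy exceeds the Sauer--Shelah bound by a factor $s$.

\begin{theorem}\label{thm:lower}
Let $k,s\geqslant2$ be integers and $P=s^{300^k}$. For all integers $d\geqslant P$ and $p\geqslant\max(P,2\log_2d)$, there are an action of $G=\mathbb{F}_2^{sdp}$ on a set $\T$ of $2^p$ points and a function $f:\T\to\{0,\dots,k\}$, generating a translation class $\F$, such that:

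(i) for every $w\in G\setminus\{0\}$, some $t\in\T$ satisfies $f(t)=0$ and $f(t+w)=k$;

(ii) $1\text{-dim}(\F)\leqslant d$;

(iii) $\gamma\text{-dim}(\F)\leqslant Pd$ for every $\gamma>0$.
\end{theorem}

\begin{corollary}\label{cor:lower}
For all integers $k\geqslant2$ and $p\geqslant3$, there is a translation class $\F$ on $2^p$ points, with values in $[0,1]$, whose elements are at mutual sup-norm distance $1$, such that $1\leqslant d(1/k)\leqslant p$ and
\begin{equation}\label{eq:lower}
\log_2\N_p(1/4,\F,2^p)=\log_2|\F|\geqslant\tfrac12\,p^{1+300^{-k}}\,d(1/k).
\end{equation}
\end{corollary}

\begin{proof}
Let $s=\lfloor p^{300^{-k}}\rfloor$. If $s\geqslant2$, apply Theorem~\ref{thm:lower} with $d=p$ and divide $f$ by $k$. If $s=1$, take the indicator functions of the points of $\mathbb{F}_2^p$. In both cases $\log_2|\F|\geqslant sp\,d(1/k)$. On $2^p$ points, a sup-norm distance $1$ gives an $L_p$-distance at least $1/2$.
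\end{proof}

Suppose that either part of Theorem~\ref{thm:source} held with a loss $r(p)\geqslant1$, even at the price of an extra factor $(\ln p)^{O(1)}$. Applying it to this class with $k=\lceil4r(p)\rceil$ gives $p^{300^{-k}}\leqslant(\ln p)^{O(1)}$. Since $4\ln300<23$, we obtain
\[
r(p)\geqslant\tfrac1{23}\ln\ln p\qquad\text{for all large }p.
\]
The bound passes to margin classifiers.

\begin{corollary}\label{cor:multi}
Let $C>4$ and $k\geqslant2$ be integers, and $p=\lceil\log_2C\rceil$. There is a class $\G=\prod_{l=1}^C\G_l$ with values in $[0,1]^C$ such that
\[
\log_2\N_p\big(1/16,\F_{\G,1},C2^p\big)\geqslant\tfrac12\,C(\log_2C)^{1+300^{-k}}\max_l\,(1/k)\text{-dim}(\G_l)>0 .
\]
\end{corollary}

\begin{proof}
Take $\F$ and its domain $\T$ from Corollary~\ref{cor:lower}, and let $\mathcal{X}=[C]\times\T$. Let $\G_l$ consist of the functions that copy an element of $\F$ on $\{l\}\times\T$ and vanish elsewhere. It has the same dimensions as $\F$. At the point $((l,t),l)$, the truncated margin function of $g$ equals $g_l(l,t)/2$. There are $C2^p\leqslant4^p$ such points, and the margin functions of two elements of $\G$ differ by $1/2$ at one of them. Hence these $|\F|^C$ functions are $1/8$-separated in $L_p$-norm.
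\end{proof}

As above, the loss in Corollary~1 of \cite{MLG} cannot be $o(\ln\ln\ln C)$.

We turn to the upper bound, proved in Appendix~\ref{app:upper}. The radius $\epsilon$ is shared among $k$ scales, and the dimension at the $j$-th scale enters with an exponent close to $2^{-j}$.

\begin{theorem}\label{thm:upper}
Let $\F$ be a translation class on $n\geqslant2$ points with values in $[-M,M]$. Let $p\in[1,\infty]$, $\epsilon\in(0,M]$ and $\gamma_1,\dots,\gamma_k>0$ with $\sum_j\gamma_j\leqslant\epsilon/6$. Set $d_j=\max(1,d(\gamma_j))$ and $\tau=\min(d_k,\,p\ln(2M/\epsilon))$. Then, for every $m\geqslant1$,
\begin{equation}\label{eq:upper}
\ln\N_p(\epsilon,\F,m)\leqslant c_1\Big(\tau\prod_{j=1}^kd_j^{\,2^{k-j}}\Big)^{\frac1{2^k-1}}\ln n .
\end{equation}
\end{theorem}

With equal scales, the right-hand side is $c_1\tau^{1/(2^k-1)}\max(1,d(\epsilon/6k))\ln n$. This matches \eqref{eq:lower} in the following sense.

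\begin{corollary}\label{cor:sharp}
For integers $p,d\geqslant3$ and a real $r\geqslant12$, let $\rho(p,d,r)$ be the supremum of
\[
\frac{\ln\N_p(1/4,\F,n)}{\frac1{4r}\text{-dim}(\F)\,\ln n}
\]
over all $n\geqslant2$ and all translation classes $\F$ on $n$ points, with values in $[-1,1]$, such that $1\leqslant\frac1{4r}\text{-dim}(\F)\leqslant d$. Then
\[
\tfrac12\min(p,d)^{300^{-\lceil4r\rceil}}\leqslant\rho(p,d,r)\leqslant c_2\min(p,d)^{2^{-r/18}} .
\]
\end{corollary}

\begin{proof}
For the lower bound, apply Corollary~\ref{cor:lower} with $k=\lceil4r\rceil$ and with $\min(p,d)$ in place of $p$. For the upper bound, apply Theorem~\ref{thm:upper} with $k=\lfloor r/6\rfloor$ and $\gamma_j=1/(24k)\geqslant1/(4r)$. Then $\tau\leqslant3\min(p,d)$. As $k\geqslant2$ and $k\geqslant r/9$, we have $2^k-1\geqslant2^{k/2}\geqslant2^{r/18}$.
\end{proof}

Thus, for translation classes, the loss needed to keep $\rho$ bounded is exactly of order $\ln\ln\min(p,d)$.

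\section{Growth of the Fat-shattering Dimension}\label{sec:growth}

Under Hypothesis~\ref{hyp}, the dimension is controlled at all scales. A Sauer--Shelah lemma without loss would then give, at each fixed scale, an entropy of order $K\ln n$ in sup-norm and of order $Kp$ in $L_p$-norm. The next theorem shows that one integral decides the matter for translation classes.

\begin{theorem}\label{thm:growth}
Let $\varphi:(0,1]\to[3,\infty)$ be nonincreasing.

(a) Suppose that $\int_0^1\ln\ln\varphi(\gamma)\,d\gamma<\infty$. For every $\epsilon\in(0,1]$, there is $A=A(\varphi,\epsilon)$ such that, for all $K\geqslant1$, every translation class on $n\geqslant2$ points satisfying Hypothesis~\ref{hyp} has
\[
\ln\N_\infty(\epsilon,\F,n)\leqslant AK\ln n .
\]

(b) Suppose that the integral is infinite. For every $A>0$, there are $K\geqslant1$, an integer $p\geqslant3$ and a translation class on $n=2^p$ points satisfying Hypothesis~\ref{hyp} such that
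\[
\ln\N_\infty(1/8,\F,n)\geqslant\ln\N_p(1/8,\F,n)\geqslant AKp\geqslant AK\ln n .
\]
\end{theorem}

Part (b) applies a fortiori to arbitrary classes. No growth condition with a divergent integral can guarantee an $L_p$-norm entropy of order $Kp$.

\begin{proof}
Write $\psi=\ln\ln\varphi$.

\paragraph{First case: the integral is finite}
Let $(\gamma_j)_{j\geqslant1}$ be positive with sum at most $\epsilon/6$. Since $1\leqslant d_j\leqslant n$, we can let $k\to\infty$ in \eqref{eq:upper} and obtain
\begin{equation}\label{eq:geometric}
\ln\N_\infty(\epsilon,\F,n)\leqslant c_1\ln n\prod_{j\geqslant1}d_j^{\,2^{-j}}\leqslant c_1K\ln n\prod_{j\geqslant1}\varphi(\gamma_j)^{2^{-j}} .
\end{equation}
Let $\beta_j$ be the length of the interval $\{\psi>j/2\}$. Then $\sum_{j\geqslant1}\beta_j\leqslant2\int_0^1\psi<\infty$. Choose $j_0\geqslant1$ with $\sum_{j>j_0}(\beta_j+2^{-j})\leqslant\epsilon/12$. Set $\gamma_j=\epsilon/(12j_0)$ for $j\leqslant j_0$ and $\gamma_j=\beta_j+2^{-j}$ for $j>j_0$. For $j>j_0$ we have $\ln\varphi(\gamma_j)\leqslant e^{j/2}$. Since $\sqrt e<2$, the last product in \eqref{eq:geometric} is finite.

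\paragraph{Second case: the integral is infinite}
We add up classes from Theorem~\ref{thm:lower}, one for each of many dyadic scales. Fix an integer $i_0\geqslant5$, and for $i\geqslant i_0$ set
\[
s_i=32^i,\qquad k_i=\min\Big(2^i,\Big\lfloor\frac{\psi(2^{-i})-i}{\ln300}\Big\rfloor\Big),\qquad P_i=s_i^{300^{k_i}} .
\]
Since $\ln\ln s_i\leqslant i$, we have $P_i\leqslant\varphi(2^{-i})$. By monotonicity, $\sum_i2^{-i}\psi(2^{-i})=\infty$, so the sum of $2^{-i-1}k_i$ over the indices with $k_i\geqslant2$ diverges. Its terms are at most $1/2$. There is therefore a finite set $I$ of such indices with
\[
\tfrac12\leqslant\sum_{i\in I}2^{-i-1}k_i\leqslant1 .
\]
Choose a large power of two $K$, and then a large power of two $L$. For $i\in I$, apply Theorem~\ref{thm:lower} with the parameters $k_i$, $s_i$, $d_i=16^{-i}K$ and $p_i=2^{-i}L$. This gives functions $f^{(i)}$ on sets $\T_i$. The group is $G=\mathbb{F}_2^{KL}$ for every $i$. Let it act diagonally on $\T=\prod_{i\in I}\T_i$, and let $\F$ be generated by
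\[
f\big((t_i)_{i\in I}\big)=\sum_{i\in I}2^{-i-1}f^{(i)}(t_i)\in[0,1].
\]
Here $|\T|=2^p$ with $p=\sum_ip_i\leqslant2^{1-i_0}L$. Using property (i) in each coordinate, we see that $f_w$ and $f_{w'}$ differ by at least $1/2$ at some point whenever $w\neq w'$. So they are $1/4$-separated in $L_p$-norm, and
\[
\log_2\N_p(1/8,\F,2^p)=KL\geqslant2^{i_0-1}Kp .
\]
As $i_0$ is arbitrary, it remains to check Hypothesis~\ref{hyp}.

Let a set of $m$ points be $\gamma$-shattered by $\F$. For each $i\in I$, we apply Lemma~\ref{lem:halving}(a) to the translates of $f^{(i)}$ at the projections of these points.
\begin{itemize}
\item If $2^{-i}\geqslant\gamma$, we use the scale $1/2$ and each of the constant thresholds $0,\dots,k_i-1$. By (iii), the dimension is at most $P_id_i\leqslant\varphi(\gamma)d_i$. The resulting sign vectors determine $f^{(i)}_w$ on the $m$ points.
\item If $2^{-i}<\gamma$, we use the scale $1$ and the thresholds $0,\dots,k_i-2$. By (ii), the dimension is at most $d_i$. Two translates with the same sign vectors differ by at most $1$ on the $m$ points.
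\end{itemize}
If $w$ and $w'$ receive the same sign vectors throughout, then $|f_w-f_{w'}|\leqslant\sum_{i:2^{-i}<\gamma}2^{-i-1}<\gamma$ on the shattered set. So there are at least $2^m$ different collections of sign vectors, and
\[
m\ln2\leqslant6\sum_{i\in I}k_i\sqrt{\varphi(\gamma)d_im}\leqslant6\cdot2^{1-i_0}\sqrt{K\varphi(\gamma)m}.
\]
Since $6\cdot2^{1-i_0}<\ln2$, this gives $m\leqslant K\varphi(\gamma)$.
\end{proof}

For the polynomial growth $d(\gamma)\leqslant K\gamma^{-d_{\G}}$ of \cite{MLG}, with $K\geqslant1$, one can take $\gamma_j=2^{-j}\epsilon/6$ in the first inequality of \eqref{eq:geometric}. For translation classes this gives $\ln\N_\infty(\epsilon,\F,n)\leqslant c_1K(24/\epsilon)^{d_{\G}}\ln n$.

\section{Conclusions}\label{sec:conclusions}

The loss of scale in the $L_p$-norm Sauer--Shelah lemma of \cite{MLG} cannot be brought below the order $\ln\ln p$, nor that in its multi-category corollary below the order $\ln\ln\ln C$. For translation classes, we determined the order of the optimal loss in the bound that depends on the domain size, and the growth conditions that make a loss unnecessary. These results concern metric entropy. They do not give lower bounds on the Rademacher complexity.

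We do not know whether Theorem~\ref{thm:upper} extends to arbitrary classes. Its proof uses the group structure in Lemmas~\ref{lem:step} and~\ref{lem:subgroup}. An extension would settle the optimal loss in general, and a counterexample would have to lie outside the family of translation classes.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The group will be a linear code whose coordinates are indexed by points of a biased cube. A point of the domain reads a small fraction of the coordinates. The function is low there when the word that is read vanishes on an increasing event which is large and has a short description. The proof has four steps: the construction, the separation of the translates, the bound on the dimension, and the adjustment of the sizes.

\paragraph{Construction}
For $0\leqslant j\leqslant k$, set
\begin{gather*}
b=2^{10}sk,\qquad\delta_j=b^{-14^j},\qquad h=1/\delta_k,\qquad\theta=1/(bh),\qquad m_j=(4h)^j,\\
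R=bh^3,\qquad m_*=1+hm_k/\theta,\qquad D=384Rm_*/\theta .
\end{gather*}
We have $h\leqslant D\leqslant h^{2k+12}$ and $k\leqslant b\leqslant s^{k+11}$. Since $(4k+24)(k+11)\leqslant21^k$, it follows that
\begin{equation}\label{eq:sizes}
kh\leqslant D^2\leqslant P .
\end{equation}

By Lemma~\ref{lem:tournament}, there is a tournament on a set $V$ of $2^{6R}$ vertices in which any set of at most $2R$ vertices is beaten by a common vertex. Let $\mu$ be the product measure on $\Omega=\{0,1\}^V$ under which each coordinate equals $1$ with probability $\theta$. Let $U_v=\{\omega:\omega(v)=1\}$, and let $\omega^v$ be $\omega$ with its coordinate $v$ set to $1$.

Let $\mathcal{E}_m$ be the family of events that can be written, with unions and intersections, using at most $m$ occurrences of the events $U_v$, $\emptyset$ and $\Omega$. All these events are increasing. Counting formulas in prefix notation gives $|\mathcal{E}_{m_*}|\leqslant(|V|+5)^{2m_*}$, whence
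\begin{equation}\label{eq:types}
|V|\,|\mathcal{E}_{m_*}|\leqslant2^{30Rm_*}\leqslant2^{\theta D/12}.
\end{equation}
Fix $\omega_1,\dots,\omega_D\in\Omega$ such that:
\begin{itemize}
\item[(S1)] each set $I_v=\{i\in[D]:\omega_i\in U_v\}$ has at most $2\theta D$ elements;
\item[(S2)] each $E\in\mathcal{E}_{m_*}$ with $\mu(E)>1/2$ contains $\omega_i$ for at least $D/4$ indices $i$.
\end{itemize}
Such points exist. By the Chernoff and Hoeffding inequalities and \eqref{eq:types}, independent draws from $\mu$ fail with probability at most $|V|e^{-\theta D/3}+|\mathcal{E}_{m_*}|e^{-D/8}<1$.

For an increasing event $A$, let
\[
N(A)=\big\{v\in V:\mu\{\omega:\omega\notin A,\ \omega^v\in A\}>\delta_k\big\}
\]
be its set of influential coordinates. By Lemma~\ref{lem:cube}(a), $|N(A)|\leqslant R$. A \emph{type} is a pair $(v,A)\in V\times\mathcal{E}_{m_*}$ such that $\mu(A)\leqslant1/2$ and $v$ beats every vertex of $N(A)$. Types have two properties.
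\begin{itemize}
\item[(T1)] If $(v,A)$ and $(v',A')$ are types, possibly equal, then $v'\notin N(A)$ or $v\notin N(A')$.
\item[(T2)] If $A\in\mathcal{E}_{m_*}$ and $\mu(A)\leqslant1/2$, then $(v,A)$ is a type for at least $1/\theta$ vertices $v$.
\end{itemize}
The first holds because no two vertices beat each other and no vertex beats itself. For the second, choose the vertices in turn, each beating $N(A)$ and its predecessors. This is possible since $R+1/\theta\leqslant2R$.

Let $q=2^\kappa$ with $\kappa=\lfloor p/(6\theta D)\rfloor$. By \eqref{eq:sizes}, $\kappa\geqslant D$. Let $G_0\subseteq\mathbb{F}_q^D$ be the Reed--Solomon code that evaluates the polynomials of degree less than $D/4$ at $D$ distinct points. It has $q^{D/4}$ words, and a nonzero word has fewer than $D/4$ zeros. Define
\[
\T_0=\{(v,A,y):(v,A)\text{ is a type},\ y\in\mathbb{F}_q^{I_v}\},\qquad(v,A,y)+w=(v,A,y+w|_{I_v}).
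\]
A \emph{$j$-certificate} for $t=(v,A,y)$ is an event $E\in\mathcal{E}_{m_j}$ such that
\[
\mu(E\setminus A)\geqslant\delta_j\qquad\text{and}\qquad y(i)=0\ \text{ whenever }\omega_i\in E\cap U_v .
\]
A $j$-certificate is also a $(j+1)$-certificate. Let $f(t)$ be the least $j\in\{0,\dots,k-1\}$ for which $t$ has a $j$-certificate, and let $f(t)=k$ if there is none. Let $\F_0$ be the translation class generated by $f$. Taking $E=\Omega$ shows that $f(v,A,0)=0$ for every type.

\paragraph{Separation}
Let $w\in G_0\setminus\{0\}$. We claim that $f(v,A,w|_{I_v})=k$ for some type. Suppose not. We build events $A_0=\emptyset,A_1,\dots,A_h$ such that $A_l\in\mathcal{E}_{1+lm_k/\theta}$, $\mu(A_l)\geqslant l\delta_k$, and $w(i)=0$ whenever $\omega_i\in A_l$. By (S2), each of them has measure at most $1/2$, which is a contradiction for $l=h$.

Given $A_l$ with $l<h$, property (T2) provides a set $V'$ of $1/\theta$ vertices $v$ for which $(v,A_l)$ is a type. For each of them, let $E_v$ be a $(k-1)$-certificate for $(v,A_l,w|_{I_v})$. Set
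\[
A_{l+1}=A_l\cup\bigcup_{v\in V'}(E_v\cap U_v).
\]
Then $w(i)=0$ whenever $\omega_i\in A_{l+1}$, and the formula has gained at most $(m_{k-1}+1)/\theta\leqslant m_k/\theta$ occurrences. Draw $\omega$ from $\mu$ and $v$ uniformly from $V'$. Since $E_v$ is increasing and $v\notin N(A_l)$,
\[
\Prob\{\omega^v\in A_{l+1}\setminus A_l\}\geqslant\delta_{k-1}-\delta_k\geqslant\delta_{k-1}/2 .
\]
Lemma~\ref{lem:cube}(b) gives $\mu(A_{l+1}\setminus A_l)\geqslant\delta_{k-1}^2/8\geqslant\delta_k$. This completes the induction and proves the claim.

\paragraph{Dimension}
We show that $1\text{-dim}(\F_0)<kh$. Otherwise, sort the points of a shattered set by the integer parts of their thresholds. We obtain $j\in\{0,\dots,k-2\}$, points $t_a=(v_a,A_a,y_a)$ for $a\in[h]$, and words $w_S$ for $S\subseteq[h]$, such that
\begin{equation}\label{eq:shattered}
f(t_a+w_S)\leqslant j\ \text{ if }a\in S,\qquad f(t_a+w_S)\geqslant j+2\ \text{ if }a\notin S .
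\end{equation}
Write $\delta=\delta_j\leqslant2^{-10}$. If some vertex occurs at least $\delta^{-4}$ times among the $v_a$, let $J$ be the set of the corresponding indices (case~1). Otherwise let $J=[h]$ (case~2). In both cases $|J|\geqslant\delta^{-4}$. For $S\subseteq J$, let $E_a^S$ be a $j$-certificate for $t_a+w_S$ if $a\in S$, and let $E_a^S=\emptyset$ if $a\notin S$.

Draw independently $\omega$ from $\mu$, two uniform elements $a,a'$ of $J$, and two uniform subsets $S,S'$ of $J$. We first prove that
\begin{equation}\label{eq:path}
\Prob\Big\{a\notin S,\ \ v_{a'}\notin N(A_a),\ \ \omega\in\big(E_a^{S'}\cap E_{a'}^{S'}\cap E_{a'}^S\big)\setminus A_a\Big\}\geqslant\delta^4 .
\end{equation}
Given $\omega$, let $\mathcal{S}_a$ be the family of sets $T\subseteq J$ such that $\omega\in E_a^T\setminus A_a$, and let $\pi_a=2^{-|J|}|\mathcal{S}_a|$. For each $a$, the mean of $\pi_a$ over $\omega$ is at least $\delta/2$. Call $a$ \emph{heavy} if $\pi_a\geqslant\delta/4$. Then $a$ is heavy and $S'\in\mathcal{S}_a$ with probability at least $\delta/4$. By the Cauchy--Schwarz inequality over $(\omega,S')$, the event
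\[
\mathcal{B}=\{a\text{ and }a'\text{ are heavy},\ S'\in\mathcal{S}_a\cap\mathcal{S}_{a'}\}
\]
has probability at least $\delta^2/16$. This event is symmetric in $a$ and $a'$. By (T1), its intersection with $\{v_{a'}\notin N(A_a)\}$ has probability at least $\delta^2/32$.

Say that $a$ is \emph{tied} to $a'$ if more than three quarters of the sets in $\mathcal{S}_{a'}$ contain $a$. The functions $T\mapsto2\cdot\mathds{1}_{\{a\in T\}}-1$, for $a\in J$, are orthonormal under the uniform measure. When $a$ is tied to $a'$, the corresponding coefficient of $\mathds{1}_{\mathcal{S}_{a'}}$ exceeds $\pi_{a'}/2$. By Bessel's inequality, at most $4/\pi_{a'}\leqslant16/\delta$ indices are tied to a heavy $a'$. So, with probability at least $\delta^2/32-16\delta^3\geqslant\delta^2/64$, the event $\mathcal{B}$ holds, $v_{a'}\notin N(A_a)$, and $a$ is not tied to $a'$. These conditions do not involve $S$. Given them, we have $S\in\mathcal{S}_{a'}$ and $a\notin S$ with probability at least $\delta/16$. As $\delta^3/1024\geqslant\delta^4$, this proves \eqref{eq:path}.

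Now fix $a$, $S$ and $S'$ for which the event in \eqref{eq:path} has probability at least $\delta^4$ over $(\omega,a')$. In particular $a\in S'\setminus S$. Define
\[
E=E_a^{S'}\cap\bigcup_{a'\in S\cap S'}\big(E_{a'}^{S'}\cap E_{a'}^S\cap Z_{a'}\big),
\]
where $Z_{a'}=\Omega$ in case~1 and $Z_{a'}=U_{v_{a'}}$ in case~2. We check that $E$ is a $(j+1)$-certificate for $t_a+w_S$, which contradicts \eqref{eq:shattered}.

\emph{Size.} The formula has at most $m_j+h(2m_j+1)\leqslant m_{j+1}$ occurrences.

\emph{Vanishing.} Let $\omega_i\in E\cap U_{v_a}$. In both cases there is $a'\in S\cap S'$ with $\omega_i\in E_a^{S'}\cap E_{a'}^{S'}\cap E_{a'}^S\cap U_{v_{a'}}$. The three certificates give
\[
y_a(i)=-w_{S'}(i)=y_{a'}(i)=-w_S(i).
\]

\emph{Measure.} In case~1, we have directly $\mu(E\setminus A_a)\geqslant\delta^4\geqslant\delta_{j+1}$. In case~2, the event in \eqref{eq:path} implies $\omega^{v_{a'}}\in E$, because certificates are increasing. It also includes $\omega\notin A_a$ and $v_{a'}\notin N(A_a)$. Therefore
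\[
\Prob\{\omega^{v_{a'}}\in E\setminus A_a\}\geqslant\delta^4-\delta_k\geqslant\delta^4/2 .
\]
Each value of $v_{a'}$ has probability at most $\beta=\delta^{-4}/h$, and $1+\beta/\theta=1+b\delta^{-4}\leqslant2\delta^{-5}$. Lemma~\ref{lem:cube}(b) gives $\mu(E\setminus A_a)\geqslant\delta^{13}/8\geqslant\delta^{14}=\delta_{j+1}$.

This proves $1\text{-dim}(\F_0)<kh$. For arbitrary scales, take $m$ points $(v_a,A_a,y_a)$. The values of $f_w$ on them are determined by knowing, for each $i\in[D]$, which of the at most $m$ values $-y_a(i)$, if any, equals $w(i)$. So $\F_0$ has at most $(m+1)^D$ restrictions to these points. This is less than $2^m$ for $m=D^2$. Hence $\gamma\text{-dim}(\F_0)\leqslant D^2\leqslant P$ for all $\gamma>0$.

\paragraph{Sizes}
Let $u=\lfloor d/(kh)\rfloor$. By \eqref{eq:sizes}, $u\geqslant d/(2kh)$. Let $G_0^u$ act on the disjoint union of $u$ copies of $\T_0$, one factor on each copy, and define $f$ as above on each copy. Property (i) holds. Dimensions are multiplied by at most $u$, which gives (ii) and (iii).

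By \eqref{eq:types} and (S1), $|\T_0|\leqslant q^{3\theta D}\leqslant2^{p/2}$. Also $u\leqslant d\leqslant2^{p/2}$. We reach exactly $2^p$ points by adding fixed points of the action at which $f=0$. Finally, $G_0^u$ is a vector space over $\mathbb{F}_2$ of dimension
\[
\frac{u\kappa D}4\geqslant\frac d{2kh}\cdot\frac p{48\theta}=\frac{bdp}{96k}\geqslant sdp .
\]
Restricting the action to a subspace of dimension $sdp$ preserves (i)--(iii). \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\F$ be generated by $f$ under the action of $G$ on $\T$, with $|\T|=n$. The stabilizer $G_t$ of a point $t$ has index at most $n$. For subgroups $W$ and $H$ of $G$, write
\[
\lambda_W(H)=\ln[W:W\cap H].
\]
Then $\lambda_W(H\cap H')\leqslant\lambda_W(H)+\lambda_W(H')$ and $\lambda_W(G_t)\leqslant\ln n$.

A random subgroup $H$ is called a \emph{$(\Delta,\delta)$-noise} if, with $\xi$ uniform in $H$ given $H$,
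\[
\forall t\in\T,\qquad\Prob\{|f(t+\xi)-f(t)|>\Delta\}\leqslant\delta .
\]
The proof builds a sequence of noises. Each step adds $2\gamma_j$ to $\Delta$ and, roughly, squares a contraction coefficient. The intersection of independent copies of the last noise then consists of almost-periods of $f$.

\paragraph{Iteration}
Let $B>0$, to be chosen below, and set
\[
m_j=2^{24}16^jd_j,\qquad\eta_0=1,\qquad\eta_j=\frac{2^jm_j\ln n}B\,\eta_{j-1}^2 .
\]
We construct random subgroups $H^{(j)}$ and fixed subgroups $W_j$ such that
\begin{equation}\label{eq:contraction}
\E\,\lambda_{W_j}(H^{(j)}+U)\leqslant\eta_j\,\lambda_{W_j}(U)\qquad\text{for every subgroup }U\text{ of }G.
\end{equation}
Start with $H^{(0)}=\{0\}$, which is a $(0,0)$-noise, and $W_0=G$. For $1\leqslant j\leqslant k$, Lemma~\ref{lem:step} with $\gamma=\gamma_j$ and $m=m_j$ provides a noise
\[
H^{(j)}=H_0+U,\qquad U=\bigcap_{i=1}^{m_j-1}(G_{t_i}+H_i),
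\]
where the $H_i$ are independent copies of $H^{(j-1)}$, independent of the $t_i$. We use \eqref{eq:contraction} at rank $j-1$ twice, first for $H_0$ and then for each of the other $H_i$:
\[
\E\,\lambda_{W_{j-1}}(H^{(j)})\leqslant\eta_{j-1}\E\,\lambda_{W_{j-1}}(U)\leqslant\eta_{j-1}^2m_j\ln n=\eta_j2^{-j}B .
\]
Lemma~\ref{lem:subgroup} then gives $W_j\subseteq W_{j-1}$ satisfying \eqref{eq:contraction}, with $\ln[W_{j-1}:W_j]\leqslant2^{-j}B$ and $\E\,\lambda_{W_j}(H^{(j)})\leqslant\eta_jB$.

Let $H=H^{(k)}$. Since $8(d_j/m_j)^{1/4}=2^{-j-3}$, it is a $(\Delta,1/8)$-noise with $\Delta=2\sum_j\gamma_j\leqslant\epsilon/3$. Let $u=2^{20}d_k$ if $\tau=d_k$, and $u=\lceil57\tau\rceil$ otherwise. Choose
\[
B=\Big(u\prod_{j=1}^k(2^jm_j)^{2^{k-j}}\Big)^{\frac1{2^k-1}}\ln n ,
\]
so that $\eta_k=\prod_j(2^jm_j\ln n/B)^{2^{k-j}}=1/u$. We have $u\leqslant2^{20}\tau$ and $\sum_jj2^{k-j}\leqslant2(2^k-1)$. Thus $B$ is bounded by the right-hand side of \eqref{eq:upper} with $2^{54}$ in place of $c_1$, and it suffices to bound the entropy by $5B$.

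From now on, $H_1,H_2,\dots$ are independent copies of $H$, and $H_*=H_1\cap\dots\cap H_u$. We have $\E\ln[G:H_*]\leqslant\ln[G:W_k]+u\,\E\,\lambda_{W_k}(H)\leqslant2B$. By Markov's inequality,
\begin{equation}\label{eq:index}
\Prob\{\ln[G:H_*]\leqslant4B\}\geqslant1/2 .
\end{equation}

\paragraph{First case: $\tau=d_k$}
Call a subgroup \emph{bad} if it contains an element $z$ such that $f(t+z)\geqslant f(t)+2\Delta+2\gamma_k$ for some $t$. Let $\pi$ be the probability that $H_*$ is bad. For $i\in[u+1]$, consider the intersection of the $H_l$ with $l\in[u+1]\setminus\{i\}$. If it is bad, let $(z_i,t_i)$ be a witness. If not, let $z_i=0$ and let $t_i$ be a fixed point of $\T$. We make this choice as a function of the intersection, so that $(z_i,t_i)$ is independent of $H_i$.

Draw independently $\xi_i$ uniform in $H_i$ and uniform signs $\sigma_i$. Let $z$ be the sum of the $z_i$ with $\sigma_i=1$. Since $z_l\in H_i$ for $l\neq i$, the element $\xi_i+z$ has the law of $\xi_i+z_i\mathds{1}_{\{\sigma_i=1\}}$, given all the variables other than $\xi_i$. The noise property at $t_i$ and at $t_i+z_i$ therefore gives
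\begin{align*}
\Prob\{f_z(t_i+\xi_i)\leqslant f(t_i)+\Delta\mid\sigma_i=-1\}&\geqslant7/8,\\
\Prob\{f_z(t_i+\xi_i)\geqslant f(t_i)+\Delta+2\gamma_k\mid\sigma_i=1\}&\geqslant7\pi/8 .
\end{align*}
Apply Lemma~\ref{lem:halving}(b), conditionally on all the variables other than $\sigma$, to the points $t_i+\xi_i$ and the thresholds $f(t_i)+\Delta$. It gives $7(1+\pi)/8\leqslant1+4(d_k/u)^{1/4}=9/8$, so $\pi\leqslant2/7$.

By \eqref{eq:index}, some realization of $H_*$ is not bad and has index at most $e^{4B}$. As it is closed under negation, $|f(t+z)-f(t)|<2\Delta+2\gamma_k\leqslant\epsilon$ for all $z\in H_*$ and all $t$. One translate for each coset of $H_*$ is then an $\epsilon$-net in sup-norm, and so in every $L_p$-norm.

\paragraph{Second case: $\tau=p\ln(2M/\epsilon)<d_k$}
Say that $H_l$ is \emph{good} for $t$ if $|f(t+\xi)-f(t)|\leqslant\Delta$ for more than half of the elements $\xi$ of $H_l$. By Markov's inequality, this fails with probability at most $1/4$. Call $t$ \emph{regular} if more than half of $H_1,\dots,H_u$ are good for it. By Hoeffding's inequality, this fails with probability at most $e^{-u/8}$. Suppose that $z\in H_*$ and that $t$ and $t+z$ are regular. Some $H_l$ is good for both, and it contains $z$. So one value $f(t+\xi)$ is within $\Delta$ of both $f(t)$ and $f(t+z)$, and $|f(t+z)-f(t)|\leqslant2\Delta$.

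Fix $\mathbf{t}_m\in\T^m$, and let $Q\subseteq G$ index a set of translates that is $\epsilon$-separated for $d_{p,\mathbf{t}_m}$. Let $Q'$ be the set of $w\in Q$ for which the proportion of irregular points among $t_1+w,\dots,t_m+w$ is at most $8e^{-u/8}$. Two applications of Markov's inequality show that $|Q'|\geqslant|Q|/2$ with probability at least $3/4$. Fix a realization in which this event and that of \eqref{eq:index} both hold. If two elements $w,w'$ of $Q'$ were in the same coset of $H_*$, we would have
\[
d_{p,\mathbf{t}_m}(f_w,f_{w'})\leqslant2\Delta+2M\big(16e^{-u/8}\big)^{1/p}<\epsilon,
\]
because $u/8>7\tau\geqslant\ln16+p\ln(6M/\epsilon)$. This is impossible, so $\ln|Q|\leqslant\ln2+4B\leqslant5B$. \qed

\section{Technical Results}\label{app:technical}

\begin{lemma}[After the disambiguation bound of \cite{AHHM}]\label{lem:halving}
Let $\F$ be any class, $\gamma>0$ and $d\geqslant\max(1,\gamma\text{-dim}(\F))$. Fix points $t_1,\dots,t_m$, not necessarily distinct, and thresholds $a_1,\dots,a_m$. Say that $f$ has sign $-1$ at $i$ if $f(t_i)\leqslant a_i$, sign $1$ if $f(t_i)\geqslant a_i+2\gamma$, and no sign otherwise.

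(a) There is $\Sigma\subseteq\{-1,1\}^m$ with $\ln|\Sigma|\leqslant6\sqrt{dm}$ such that each $f\in\F$ agrees with some vector of $\Sigma$ wherever it has a sign.

(b) Let $\sigma$ be uniform in $\{-1,1\}^m$, let $f\in\F$ depend on $\sigma$, and let $i$ be uniform in $[m]$ and independent of $\sigma$. Then
\[
\sum_{\varsigma=\pm1}\Prob\{f\text{ has sign }\varsigma\text{ at }i\mid\sigma_i=\varsigma\}\leqslant1+4(d/m)^{1/4}.
\]
\end{lemma}

\begin{proof}
(a) We may assume $m\geqslant d$. For $\F'\subseteq\F$, let $\Phi(\F')$ be the number of subsets of $[m]$ on which $\F'$ realizes all sign patterns. Such a subset indexes distinct points, which are $\gamma$-shattered. So $\Phi(\F)\leqslant(em/d)^d$, and $\Phi(\F')\geqslant1$ when $\F'\neq\emptyset$. Let $\F'_-$ and $\F'_+$ be the parts of $\F'$ with sign $-1$ and $1$ at $i$. Then $\Phi(\F')\geqslant\Phi(\F'_-)+\Phi(\F'_+)$. Indeed, a subset counted for either part does not contain $i$, and a subset counted for both is also counted for $\F'$ after $i$ is added to it.

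Given $f$, start from $\F'=\F$ and go through $i=1,\dots,m$. Predict the sign whose part has the larger $\Phi$, choosing $1$ in case of a tie. If $f$ has the opposite sign, record a mistake, output the sign of $f$ and replace $\F'$ by the part containing $f$. Otherwise, output the prediction. Each mistake at least halves $\Phi(\F')$, so there are at most $e_0=d\log_2(em/d)$ of them. The output is determined by the set of mistakes. The number of subsets of $[m]$ of size at most $e_0$ is at most $(em/d)^{e_0}$. Finally, $\ln^2(ex)/\ln2\leqslant6\sqrt x$ for $x\geqslant1$.

(b) The left-hand side is twice the expected proportion of indices at which $f$ has sign $\sigma_i$. By (a), it is at most $1+\E\max_{\sigma'\in\Sigma}\langle\sigma,\sigma'\rangle/m$. The sub-Gaussian maximal inequality bounds this by $1+\sqrt{2\ln|\Sigma|/m}$.
\end{proof}

The next two lemmas use the notation of Appendix~\ref{app:upper}.

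\begin{lemma}\label{lem:step}
Let $H$ be a $(\Delta,\delta)$-noise, $\gamma>0$, $d=\max(1,d(\gamma))$ and $m\geqslant2$. Let $H_0,\dots,H_{m-1}$ be independent copies of $H$. There is a random tuple $(t_1,\dots,t_{m-1})$, independent of them, such that
\[
H'=H_0+\bigcap_{i=1}^{m-1}(G_{t_i}+H_i)
\]
is a $(\Delta+2\gamma,\ \delta+8(d/m)^{1/4})$-noise.
\end{lemma}

\begin{proof}
Let $\xi$ and $\xi'$ be uniform in $H$ and $H'$. Consider the finite zero-sum game in which one player chooses the tuple, the other chooses $t$, and the payoff is $\Prob\{|f(t+\xi')-f(t)|>\Delta+2\gamma\}$. By the minimax theorem, it suffices to bound the mean payoff when $t,t_1,\dots,t_{m-1}$ are independent with an arbitrary common law $\nu$.

Draw independently points $t_1,\dots,t_m$ from $\nu$ and copies $H_1,\dots,H_m$ of $H$. Put $L_i=G_{t_i}+H_i$. Given these, draw independently $\xi_i$ uniform in $H_i$, $z_i$ uniform in $\bigcap_{l\neq i}L_l$, and uniform signs $\sigma_i$. Let $z$ be the sum of the $z_i$ with $\sigma_i=1$. Then $z-z_i\mathds{1}_{\{\sigma_i=1\}}\in L_i$. So, given all the variables other than $\xi_i$, the point $t_i+\xi_i+z$ has the law of $t_i+\xi_i+z_i\mathds{1}_{\{\sigma_i=1\}}$.

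A sum of independent uniform elements of two subgroups is uniform in their sum. Hence $(t_i,\xi_i+z_i)$ has the law of $(t,\xi')$, while $(t_i,\xi_i)$ has that of $(t,\xi)$. Apply Lemma~\ref{lem:halving}(b) to $f_z$, with the points $t_i+\xi_i$ and the thresholds $f(t_i)+\Delta$, conditionally on all the variables other than $\sigma$. Averaging gives
\[
\Prob\{f(t+\xi')\geqslant f(t)+\Delta+2\gamma\}\leqslant\Prob\{f(t+\xi)>f(t)+\Delta\}+4(d/m)^{1/4}.
\]
Adding the same inequality for $-f$ completes the proof.
\end{proof}

The choice of an extremal subgroup below is the device that underlies Harder--Narasimhan filtrations.

\begin{lemma}\label{lem:subgroup}
Let $H$ be a random subgroup, $W$ a fixed subgroup and $\eta,B>0$, with $\E\,\lambda_W(H)\leqslant\eta B$. There is a subgroup $W'\subseteq W$ such that $\ln[W:W']\leqslant B$, $\E\,\lambda_{W'}(H)\leqslant\eta B$, and
\[
\E\,\lambda_{W'}(H+U)\leqslant\eta\,\lambda_{W'}(U)\qquad\text{for every subgroup }U\text{ of }G .
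\]
\end{lemma}

\begin{proof}
Let $W'\subseteq W$ minimize $\eta\ln[W:W']+\E\,\lambda_{W'}(H)$. Comparing with $W$ gives the first two claims. Comparing with $W'\cap U$ gives
\[
\eta\,\lambda_{W'}(U)\geqslant\E\big[\lambda_{W'}(H)-\lambda_{W'\cap U}(H)\big]=\E\ln\frac{|W'|\,|W'\cap H\cap U|}{|W'\cap H|\,|W'\cap U|}.
\]
The last quotient is the index in $W'$ of $(W'\cap H)+(W'\cap U)$, which is a subgroup of $W'\cap(H+U)$.
\end{proof}

The last two lemmas are used in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:cube}
Let $\omega\in\{0,1\}^V$ be drawn from the product measure $\mu$ of bias $\theta$.

(a) For an increasing event $A$ and $\delta>0$, at most $1/(\theta\delta^2)$ coordinates $v$ satisfy $\Prob\{\omega\notin A,\ \omega^v\in A\}>\delta$.

(b) Let $v$ be random, independent of $\omega$, and take each value with probability at most $\beta$. For every event $E$, we have $\Prob\{\omega^v\in E\}^2\leqslant(1+\beta/\theta)\,\mu(E)$.
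\end{lemma}

\begin{proof}
The functions $\chi_v=\omega(v)/\theta-1$ are centered and orthogonal, with $\E\chi_v^2\leqslant1/\theta$. For a fixed $v$ and any event $E$, we have $\Prob\{\omega^v\in E\}=\E[\mathds{1}_E(1+\chi_v)]$. In (a), the probability therefore equals $\E[\mathds{1}_A\chi_v]$, and Bessel's inequality bounds the sum of the squares by $1/\theta$. In (b), the probability equals $\E[\mathds{1}_E(1+\sum_{v'}\Prob\{v=v'\}\chi_{v'})]$, and the claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[After \cite{Erd}]\label{lem:tournament}
For every integer $r\geqslant1$, there is a tournament on $8^r$ vertices in which, for each set of at most $r$ vertices, some vertex outside the set beats all its elements.
\end{lemma}

\begin{proof}
Orient the edges independently and uniformly. Some set of $r$ vertices fails with probability at most $8^{r^2}\exp(-(8^r-r)2^{-r})\leqslant\exp(r^2\ln8-4^r+1)<1$.
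\end{proof}

\end{document}
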